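# The Fastest Possible Convergence of TD(0) under Polynomial Mixing with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sridhar and Johansen (2025) state a last-iterate bound of order $t^{-\beta/2}+t^{-\eta\gamma}$ for TD(0), where $\beta>1$ is the mixing exponent, $\gamma$ the Hölder exponent of the update, and $t^{-\eta}$ the step size. This can be faster than the central limit rate. We determine the fastest rate that any approximator in the Hölder class can deliver. Up to factors $t^{o(1)}$, it is

$$
t^{-\eta/(1+\gamma)}\ \text{ at a fixed time},\qquad t^{-\eta/(1+\gamma)}+t^{-\eta+1/(1+\beta)}\ \text{ uniformly in time}.
$$

The first expression is a lower bound on every instance with nondegenerate noise. The second is a lower bound for all nondegenerate approximators on one partially observed chain. Both are attained by an arbitrarily small perturbation of a linear model, on every reversible polynomially mixing chain and for almost every reward. The construction rests on a Sard-type lemma that places every stationary solution at a cusp of the mean update.

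## 1 Introduction

Temporal difference learning (Sutton, 1988) evaluates a policy from one trajectory. With a smooth approximator, a nondegenerate stable solution and step sizes $\alpha_t\asymp t^{-\eta}$, its last iterate fluctuates on the scale $\sqrt{\alpha_t}$.

Sridhar and Johansen (2025) allow the data to mix polynomially and the update to be only Hölder continuous in the parameter. They state that, with high probability,

$$
\|\theta_t-\theta^*\|\le C\,t^{-\beta/2}+C'\,t^{-\eta\gamma}. \tag{1}
$$

As a worst-case statement, (1) is too strong. The running mean of independent rewards is an instance of linear TD(0), and its error has order $t^{-1/2}$.

That example leaves open whether further hypotheses could rescue (1), or even improve it. The usual central limit argument needs a differentiable mean update, and a Hölder update need not have one. We therefore ask how fast TD(0) can converge when the approximator is chosen as favorably as possible. There are three results.

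1. **A limit on every instance.** If the noise has nonzero long-run covariance, the error is at least of order $t^{-\eta/(1+\gamma)}$. No stability or uniqueness assumption is used.
2. **A limit due to mixing.** On a fixed chain, no nondegenerate approximator converges at the time-uniform rate $O(t^{-\eta+1/(1+\beta)})$.
3. **Both limits are attained for almost every reward.** We use $f_\theta(s)=\phi(s)^\top\theta+\chi(s)W(\theta)$, where $\chi$ is one extra feature. The function $W$ is arbitrarily small and does not depend on the features, the chain, the rewards or the step sizes.

For $\eta=1$, both rates beat $t^{-1/2}$ by a polynomial factor for all $\gamma<1$ and $\beta>1$.

**Notations.** We write $\lambda$ for the discount factor and reserve $\gamma$ for the Hölder exponent. Set

$$
\ell_t=\alpha_t^{1/(1+\gamma)},\qquad \rho=\min\Big\{\frac{\eta}{1+\gamma},\ \eta-\frac1{1+\beta}\Big\}.
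$$

Positive constants $c,C$ may depend on the instance and change between lines. The symbols $O_P$ and $o_P$ denote orders in probability. When the iterates converge, $\theta_\infty$ is their possibly random limit.

## 2 Related Work

Sridhar and Johansen (2025) supply the setting and the question. Our proofs do not use their results.

Khamaru et al. (2021) and Mou et al. (2021) prove instance-dependent lower bounds of order $t^{-1/2}$ for tabular and linear problems. Kong and Srikant (2026) and Zhang and Xie (2026) study nonlinear stochastic approximation on the square-root scale. Our example shows that this scale is not a barrier in the Hölder class.

Kersting (1978) is the closest precedent. He obtains non-Gaussian limits for a scalar Robbins–Monro process with independent noise, and the idea that a cusp changes the scaling goes back to that work. Lim (2011) proves a $1/t$ rate at a kink of a convex function. Both assume the singularity at the solution. With a continuous update, a small change of reward moves the solution off an isolated cusp. The main difficulty here is to obtain a cusp for almost every reward.

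Ollivier (2018) shows that the mean TD update is a gradient on reversible chains, and we use this to prove convergence. On other chains, nonlinear TD can diverge (Tsitsiklis and Van Roy, 1997).

Our construction of $W$ borrows the Venetian-blind idea of repeatedly turning small segments so that prescribed projections become small (see Falconer, 1986).

**Comparison Summary.**

| Work | Data | Model | Scale | Scope |
|---|---|---|---|---|
| Kersting (1978) | Independent | Scalar | Nonstandard | Prescribed singularity |
| Mou et al. (2021) | Markov | Linear | $t^{-1/2}$ | Local minimax |
| Sridhar and Johansen (2025) | Polynomial mixing | Hölder | $t^{-\beta/2}+t^{-\eta\gamma}$ | Stated upper bound |
| Theorem 5.1 | Polynomial mixing | Hölder | $t^{-\eta/(1+\gamma)}$ | Lower bound on each noisy instance |
| Theorem 7.1 | Polynomial mixing | Nearly linear | $t^{-\eta/(1+\gamma)+o(1)}$ | Almost every reward |

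## 3 Problem Setup

### 3.1 Markov Reward Process

The states lie in a standard Borel space and have transition kernel $P$ with invariant law $\mu$. Given the history $\mathcal F_t$ up to $s_t$, the law of $(r_{t+1},s_{t+1})$ is a fixed function of $s_t$. Rewards are bounded, $\lambda\in[0,1)$, and $V^\pi$ is the value function.

Write $z_t=(s_t,r_{t+1},s_{t+1})$. A bar denotes expectation under the stationary law of $z_t$.

### 3.2 TD(0) and Its Stationary Solutions

From a given $\theta_1\in\mathbb R^d$, TD(0) runs

$$
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad F(\theta,z)=\big(r+\lambda f_\theta(s')-f_\theta(s)\big)\nabla f_\theta(s).
$$

A *stationary solution* is a zero $\theta^*$ of $\bar F$.

**Assumption 3.1 (Step Sizes).** $\alpha_t=C_\alpha t^{-\eta}$ with $C_\alpha>0$ and $\eta\in(1/2,1]$.

**Assumption 3.2 (Hölder Gradients).** The function $f_0$ is bounded. The gradient $\nabla f_\theta(s)$ is bounded and $\gamma$-Hölder in $\theta$, uniformly in $s$, for some $\gamma\in(0,1)$.

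Consequently, uniformly in $z$,

$$
\|F(\theta,z)\|\le C(1+\|\theta\|),\qquad F(\cdot,z)\text{ is }\gamma\text{-Hölder on bounded sets}. \tag{2}
$$

Apart from Theorem 5.1(c), the lower bounds need only (2). They therefore also cover bounded Hölder updates, as considered by Sridhar and Johansen.

## 4 Mixing Conditions and Dependent Sums

**Assumption 4.1 (Polynomial Mixing).** For some $\beta>1$ and all $t,k\ge1$,

$$
\mathbb E\,\|P^k(s_t,\cdot)-\mu\|_{\rm TV}\le Ck^{-\beta}.
$$

For a stationary start, this is absolute regularity at rate $k^{-\beta}$. It also follows from $\|P^k(s,\cdot)-\mu\|_{\rm TV}\le V(s)k^{-\beta}$ when $\sup_t\mathbb EV(s_t)<\infty$. The three assumptions hold throughout.

The *long-run covariance* of the update is

$$
\Sigma(\theta)=\lim_{m\to\infty}\frac1m\operatorname{Cov}_\mu\Big(\sum_{u=1}^mF(\theta,z_u)\Big).
$$

If the reward has variance at least $\sigma_0^2$ given $(s,s')$, conditioning on the state path gives $\operatorname{tr}\Sigma(\theta)\ge\sigma_0^2\,\mathbb E_\mu\|\nabla f_\theta\|^2$. So $\Sigma\ne0$ is a mild requirement.

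**Lemma 4.2 (Conditional Normality).** *The function $\Sigma$ is well defined and continuous. Let $m\to\infty$ with $m/t\to0$, and let $\vartheta$ be $\mathcal F_t$-measurable with values in a fixed compact set. Given $\mathcal F_t$, the law of*

$$
\frac1{\alpha_t\sqrt m}\sum_{u=t}^{t+m-1}\alpha_u\big(F(\vartheta,z_u)-\bar F(\vartheta)\big)
$$

*is within $o_P(1)$ of $\mathcal N(0,\Sigma(\vartheta))$ in bounded-Lipschitz distance.*

*Proof.* We compare the future of the chain with a stationary trajectory. See Appendix A.1. ∎

**Lemma 4.3 (Local Increments).** *Let $g$ be bounded and $N_u=g(z_u)-\bar g$. Let $M(T,k)$ be the largest norm of a sum of consecutive $N_u$ with $|u-T|\le k$. Then $M(T,k)=O_P(\sqrt k)$ uniformly in $T$. For $\kappa\in(0,1)$, consider the event*

$$
M(T,k)\le T^\kappa\big(\sqrt k+H_T\big)\quad\text{for all }1\le k\le T. \tag{3}
$$

*With $H_T=0$, its probability tends to one. With $H_T=T^{1/(1+\beta)}$, it almost surely holds for all large $T$.*

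*Proof.* We apply Rio's Fuk–Nagaev inequality on dyadic scales. See Appendix A.2. ∎

## 5 TD(0): Lower Bounds for Every Approximator

### 5.1 The Limit Imposed by Hölder Continuity

**Theorem 5.1 (Instance-Wise Lower Bound).**

*(a) Let $\theta^*$ be a stationary solution with $\Sigma(\theta^*)\ne0$. For every sequence $x_t=o(\ell_t)$,*
$$
\mathbb P(\|\theta_t-\theta^*\|\le x_t)\to0.
$$

*(b) Almost surely on the event that $\theta_t$ converges and $\Sigma(\theta_\infty)\ne0$,*
$$
\limsup_t\|\theta_t-\theta_\infty\|/\ell_t=\infty.
$$

*(c) If in (a) also $f_{\theta^*}=V^\pi$, the conclusion holds for every $x_t=o(\sqrt{\alpha_t})$.*

*Proof.* Below the scale $\ell_t$, a Hölder drift is too weak to offset the noise. See Appendix A.3. ∎

By part (c), only a misspecified solution can beat the square-root scale when $\Sigma\neq0$.

### 5.2 The Limit Imposed by Mixing

Fix a finite observation set $\mathcal O$ and a function $r_0$ on it. States are triples $(o,\zeta,i)\in\mathcal O\times\{\pm1\}\times\{2,3,\dots\}$. With probability $1/i$ the state is redrawn from the law $\nu(o,\zeta,i)\propto i^{-2-\beta}$. Otherwise it stays fixed. The reward is $r_0(o)+\zeta$, the start is stationary, and the approximator sees only $o$.

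**Theorem 5.2 (Lower Bound under Slow Mixing).** *This chain is reversible and satisfies Assumption 4.1. For every $r_0$ and every approximator, almost surely on the event that $\theta_t$ converges and $\nabla f_{\theta_\infty}\not\equiv0$,*

$$
\limsup_t\ t^{\rho}\,\|\theta_t-\theta_\infty\|=\infty .
$$

*Proof.* Infinitely often, the chain holds for more than $t^{1/(1+\beta)}$ steps and repeats nearly the same update. See Appendix A.4. ∎

## 6 A Perturbation Whose Solutions Are Cusps

**Definition 6.1 (Cusp).** A point $x$ is a *cusp* of $\psi:\mathbb R\to\mathbb R$ if there is a sign $\varsigma$ such that, for every $\gamma'>\gamma$ and all sufficiently small $|u|$,

$$
\varsigma\operatorname{sgn}(u)\big(\psi(x+u)-\psi(x)\big)\ge|u|^{\gamma'}.
$$

**Lemma 6.2 (Singular Sard Lemma).** *For every $d\ge1$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$, there is a function $W(\theta)=\sum_{i=1}^d\int_0^{\theta_i}\psi_i(x)\,dx$ with the following properties.*

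*(a) The quantities $|W|$, $\|\nabla W\|$, $|\langle\theta,\nabla W(\theta)\rangle|$ and the $\gamma$-Hölder constant of $\nabla W$ are at most $\varepsilon$.*

*(b) Let $G(\theta,y)$ be any $C^1$ map from $\mathbb R^d\times\mathbb R^d$ to $\mathbb R^d$. For Lebesgue-almost every $v$, whenever $G(\theta,\nabla W(\theta))=v$ and $\partial_yG$ is invertible there, each $\theta_i$ is a cusp of $\psi_i$.*

*Proof.* We repeatedly change the slopes of the $\psi_i$ and compensate with small Cantor staircases. Away from the staircases, the slopes come arbitrarily close to making the Jacobian singular, so those points have a null image. See Appendix A.5. ∎

## 7 TD(0): Attaining the Lower Bounds for Almost Every Reward

### 7.1 Setup: One Additional Feature

Let $\Phi=(\phi,\chi)$ be a bounded feature map into $\mathbb R^d\times\mathbb R$ with $\mathbb E_\mu[\Phi\Phi^\top]$ nonsingular. With $W$ from Lemma 6.2, put

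$$
f_\theta(s)=\phi(s)^\top\theta+\chi(s)\,W(\theta). \tag{4}
$$

This model satisfies Assumption 3.2. Moreover $\|f_\theta-f_{\theta'}\|_{L^2(\mu)}\asymp\|\theta-\theta'\|$, so the rates below also hold for the value estimates.

*Almost every reward* means that we start from any bounded reward and add $\Phi(s_t)^\top\omega$, for Lebesgue-almost every $\omega\in\mathbb R^{d+1}$.

### 7.2 Matching Upper Bounds

**Theorem 7.1 (Attainment).** *For model (4), every chain satisfying Assumption 4.1 and almost every reward, the following hold for all $\theta_1$, $C_\alpha$ and $\eta$.*

*(a) There are finitely many stationary solutions, and the iterates are almost surely bounded. If the chain is reversible or $d=1$, they converge almost surely to a stationary solution.*

*(b) For every $\rho'<\eta/(1+\gamma)$,*
$$
\mathbb P\big(\text{the iterates converge and }\|\theta_t-\theta_\infty\|>t^{-\rho'}\big)\to0 .
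$$

*(c) For every $\rho'<\rho$, almost surely on the event of convergence, $\|\theta_t-\theta_\infty\|=O(t^{-\rho'})$.*

*Proof.* Each coordinate of a stationary solution is an attracting or a repelling cusp. An error above the noise level would grow to constant size, either forward or backward in time. See Appendix A.6. ∎

**Corollary 7.2 (Exact Exponents).** *Use model (4) and almost any reward. On a reversible chain with $\Sigma\ne0$ at each stationary solution,*

$$
\frac{\log\|\theta_t-\theta_\infty\|}{\log t}\to-\frac{\eta}{1+\gamma}\quad\text{in probability}.
$$

*On the process of Theorem 5.2, the upper limit of this ratio equals $-\rho$ almost surely.*

*Proof.* Combine Theorem 7.1 with Theorem 5.1(a), applied to each of the finitely many solutions, and with Theorem 5.2. Linear independence of the features gives $\nabla f_\theta\not\equiv0$. ∎

### 7.3 Comparison with the Stated Bound

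We have $\eta\gamma>\eta/(1+\gamma)$ exactly when $\gamma>(\sqrt5-1)/2$. This gives three conclusions about (1).

- If $\gamma>(\sqrt5-1)/2$ and $\beta>2\eta/(1+\gamma)$, then (1) fails on every instance with $\Sigma(\theta^*)\ne0$. No added stability hypothesis can repair it.
- If either inequality is strictly reversed, model (4) on a reversible chain improves on (1) by a polynomial factor, at every fixed confidence level and with $\theta^*=\theta_\infty$.
- Uniformly in time, the mixing exponent $\beta/2$ must be replaced by $\eta-1/(1+\beta)$, which is always smaller.

## 8 Conclusion and Discussion

Hölder approximators can make TD(0) converge polynomially faster than the central limit rate for almost every reward. We have found the exact limits of this effect.

The result does not give a faster estimator of the linear TD solution. The perturbation moves the limit slightly, to a point that is unusually insensitive to the reward. Distance to a stationary solution should therefore be read with care as a measure of statistical efficiency. Our rates are asymptotic, and their constants depend on the instance.

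Three questions remain open:

1. Can the perturbation be chosen to guarantee convergence on nonreversible chains when $d\ge2$? There our rates hold on the event of convergence.
2. What is the smallest possible $t^{o(1)}$ factor for almost every reward?
3. What are the corresponding limits for averaged iterates?

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 4.2: Conditional Normality

**1) The stationary chain.** The law of $s_t$ tends to $\mu$ in total variation, so Assumption 4.1 also holds for a stationary start. Covariances are then summable. For bounded $g$ and real weights $c_u$,

$$
\mathbb E_\mu\Big\|\sum_uc_u\big(g(z_u)-\bar g\big)\Big\|^2\le C\|g\|_\infty^2\sum_uc_u^2. \tag{5}
$$

A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem with its long-run variance (Ibragimov and Linnik, 1971, §18.5). Applied to linear projections, this gives the normal limit for each fixed $\theta$ with equal weights.

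By (5) and (2), the normalized sums are equicontinuous from compact sets of $\theta$ into $L^2$. Hence $\Sigma$ is continuous and the convergence is uniform on compact sets. By (5) again, we may insert the weights $\alpha_u/\alpha_t=1+o(1)$.

**2) Conditioning.** The first $k=\lfloor m^{1/4}\rfloor$ terms contribute $o(1)$. Given $\mathcal F_t$, the trajectory from time $t+k$ onward is within total variation distance $\|P^k(s_t,\cdot)-\mu\|_{\rm TV}=o_P(1)$ of a stationary trajectory. Step 1 now applies. ∎

### A.2 Proof of Lemma 4.3: Local Increments

**1) A maximal inequality.** We use the following case of Rio (2017, Theorem 6.2). For centered, uniformly bounded variables with strong mixing coefficients $O(k^{-\beta})$, $\beta>1$, the partial sums satisfy

$$
\mathbb P\Big(\max_{j\le k}|S_j|\ge x\Big)\le C_q\big[(k/x^2)^q+kx^{-1-\beta}\big]\qquad(x,q\ge1). \tag{6}
$$

Stationarity is not required. Since $\sum_u\|\mathbb EN_u\|<\infty$, the same bound holds for $\mathbb P(M(T,k)\ge x)$ with a larger constant. Taking $x=K\sqrt k$ proves the first claim.

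**2) The case $H_T=0$.** Up to constant factors, it suffices to consider $k$ a power of two. There are $O(\log T)$ such values, and each has failure probability $O(T^{-2\kappa})$.

**3) The case $H_T=T^{1/(1+\beta)}$.** Fix $j$ and a power of two $k\le2^{j+1}$. For $T\in[2^j,2^{j+1})$ we have $M(T,k)\le M(T',2k)$, where $T'$ is one of $O(2^j/k)$ multiples of $k$. By (6) with $q=1/\kappa$, the probability of a failure is at most

$$
C\,\frac{2^j}k\Big[2^{-2j}+k\,2^{-j(1+\kappa(1+\beta))}\Big].
$$

This is summable over these $k$ and over $j$. The Borel–Cantelli lemma finishes the proof. ∎

### A.3 Proof of Theorem 5.1: Instance-Wise Lower Bound

**1) A short window.** Write $e_u=\theta_u-\theta^*$. Since $\alpha_t=o(\ell_t)$, we can choose $m\to\infty$ so that $\sigma=\alpha_t\sqrt m$ satisfies $x_t=o(\sigma)$ and $\sigma=o(\ell_t)$. Then $m=o(t)$ and

$$
m\alpha_t\sigma^{\gamma-1}=(\sigma/\ell_t)^{1+\gamma}\to0. \tag{7}
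$$

With sums over $t-m\le u<t$, write

$$
e_t=e_{t-m}+S+\Delta,\qquad S=\sum_u\alpha_uF(\theta^*,z_u).
$$

By (2), the $u$-th term of $\Delta$ has norm at most $C\alpha_t(\|e_u\|^\gamma+\|e_u\|)$. Let $S^*$ be the largest norm of a sum of consecutive terms of $S$. Lemma 4.3 and summation by parts give $S^*=O_P(\sigma)$.

**2) The drift is negligible.** Put $D=\max_{t-m\le u\le t}\|e_u\|/\sigma$. On the event $\|e_t\|\le x_t$, summing the recursion backward from $t$ and using (7) gives

$$
D\le1+S^*/\sigma+o(1)\,(D^\gamma+D).
$$

Thus $D=O_P(1)$ and $\Delta=o_P(\sigma)$ on this event.

**3) Part (a).** Choose $i$ with $\Sigma_{ii}(\theta^*)>0$. For every $x>0$, Step 2 and Lemma 4.2, applied at time $t-m$, give

$$
\limsup_t\mathbb P(\|e_t\|\le x_t)\le\limsup_t\mathbb P\big(|e_{t-m,i}+S_i|\le x\sigma\big)\le Cx .
$$

Let $x\to0$.

**4) Part (b).** Fix an integer $K$ and a coordinate $i$. Let $\mathcal A$ be the event that the iterates converge, $\|\theta_\infty\|<K$, $\Sigma_{ii}(\theta_\infty)>1/K$, and $\|\theta_u-\theta_\infty\|\le K\ell_u$ for all large $u$. It suffices to show $\mathbb P(\mathcal A)=0$.

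Take $m=\lceil\ell_t^{-2\gamma}\rceil=o(t)$, so that $\alpha_t\sqrt m\sim\ell_t$ and $m\alpha_t\ell_t^\gamma\sim\ell_t$. On $\mathcal A$, for large $t$, all later iterates are within $2K\ell_t$ of $\theta_t$. By (2), there is a deterministic $K'$ such that the event

$$
\mathcal B_t=\Big\{\|\theta_t\|\le K,\ \ \Sigma_{ii}(\theta_t)\ge\tfrac1K,\ \ \Big|\sum_{u=t}^{t+m-1}\alpha_uF_i(\theta_t,z_u)\Big|\le K'\ell_t\Big\}
$$

occurs on $\mathcal A$ for all large $t$.

A normal variable with variance at least $1/K$ misses any interval of a given length with probability bounded below. Lemma 4.2 therefore gives $\mathbb P(\mathcal B_t\mid\mathcal F_t)\le1-c+o_P(1)$. Also $\mathbb P(\mathcal A\setminus\mathcal B_t)\to0$, and $\mathbb P(\mathcal A\mid\mathcal F_t)\to\mathbf 1_{\mathcal A}$ by Lévy's zero–one law. Hence $\mathbf 1_{\mathcal A}\le1-c$ almost surely.

**5) Part (c).** Now choose $m\to\infty$ with $x_t=o(\sigma)$ and $\sigma=o(\sqrt{\alpha_t})$. Then $m\alpha_t\to0$ and $m=o(t)$. The Bellman equation gives

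$$
\mathbb E[F(\theta^*,z_u)\mid\mathcal F_u]=0,\qquad \|\mathbb E[F(\theta_u,z_u)\mid\mathcal F_u]\|\le C\|e_u\|.
$$

Hence $\mathbb E[\|e_{u+1}\|^2\mid\mathcal F_u]\le(1+C\alpha_u)\|e_u\|^2+C\alpha_u^2$. With $Y=\|e_{t-m}\|+\sigma$, it follows that $\mathbb E[\|e_u\|^2\mid\mathcal F_{t-m}]\le CY^2$ throughout the window.

Splitting $\Delta$ into its predictable and martingale parts, and using $\sigma\le Y$, gives

$$
\mathbb E[\|\Delta\|^2\mid\mathcal F_{t-m}]\le C(m\alpha_t)^2Y^2+C\sigma^2(Y^{2\gamma}+Y^2)\le o(1)\,Y^2 .
$$

On $\{\|e_t\|\le x_t\}$ we have $Y\le2\sigma+\|S\|+\|\Delta\|$. So on this event $Y=O_P(\sigma)$ and $\Delta=o_P(\sigma)$. Step 3 applies unchanged. ∎

### A.4 Proof of Theorem 5.2: Lower Bound under Slow Mixing

**1) Reversibility.** Put $g(o,\zeta,i)=1/i$ and $\mu\propto\nu/g$, so that $\nu=g\mu/\mu(g)$. Then

$$
Ph=(1-g)h+g\,\mu(gh)/\mu(g).
$$

This operator is self-adjoint and positive semidefinite on $L^2(\mu)$.

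**2) Mixing.** Start from $\nu$. Let $u_0=1$, and let $u_k$ be the probability that the state at time $k$ is freshly drawn. Positivity gives $u_k=\langle g,P^{k-1}g\rangle_\mu/\mu(g)\ge\mu(g)$. Decomposing according to the last draw,

$$
\nu P^k(s)=\sum_{j=0}^ku_{k-j}\,\nu(s)(1-g(s))^j\ge\mu(s)\big(1-(1-g(s))^{k+1}\big).
$$

Therefore

$$
\|\nu P^k-\mu\|_{\rm TV}\le\mu\big((1-g)^k\big)\le C\sum_ii^{-1-\beta}e^{-k/i}\le Ck^{-\beta}.
$$

From $s\sim\mu$, the probability of no redraw within $k/2$ steps is also $O(k^{-\beta})$. Conditioning on the first redraw proves Assumption 4.1.

**3) The exponent $\eta/(1+\gamma)$.** Call the period between consecutive draws a spell. Given everything except the signs, the signs of distinct spells are independent and uniform. The resulting conditional variance shows that $\operatorname{tr}\Sigma(\theta)\ge\mathbb E_\mu\|\nabla f_\theta\|^2$. So Theorem 5.1(b) applies.

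**4) The exponent $\eta-1/(1+\beta)$.** After the first spell, the lengths $L_n$ are i.i.d., have finite mean, and satisfy $\mathbb P(L_n>k)\ge ck^{-1-\beta}$. The $n$-th spell starts at a time $t_n\asymp n$ almost surely.

Put $k_n=\lceil(n\log n)^{1/(1+\beta)}\rceil$. By the second Borel–Cantelli lemma, each label $(o,\zeta)$ occurs in infinitely many spells with $L_n>k_n$.

Choose $o$ with $\nabla f_{\theta_\infty}(o)\ne0$, and then $\zeta$ with $r_0(o)+\zeta\ne(1-\lambda)f_{\theta_\infty}(o)$. During these spells the update direction tends to a fixed nonzero vector. The iterate therefore moves by at least $c\,\alpha_{t_n}k_n$ in $k_n=o(t_n)$ steps. At one end of this stretch its distance from $\theta_\infty$ is at least half as large. Hence $\limsup_t t^{\eta-1/(1+\beta)}\|\theta_t-\theta_\infty\|=\infty$. ∎

### A.5 Proof of Lemma 6.2: Singular Sard Lemma

**1) Teeth.** For a dyadic interval $I$ of length at most one, let $K_I$ be the two-branch Cantor set of ratio $q=2^{-1/\gamma}<1/2$ spanning the middle half of $I$. Its points have binary addresses. A *cylinder* of depth $j$ is one of the $2^j$ intervals at step $j$ of its construction. The Cantor probability measure $c_I$ gives each such cylinder mass $2^{-j}$. Define

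$$
g_I(x)=(x-\min I)-|I|\,c_I((-\infty,x])\quad\text{on }I,\qquad g_I=0\quad\text{elsewhere}.
$$

This function is continuous and has slope one on $I\setminus K_I$. Its $\gamma$-Hölder constant is at most $C|I|^{1-\gamma}$, and

$$
|g_I(x)|\le\min\{|I|,\ 4\operatorname{dist}(x,\mathbb R\setminus I)\}. \tag{8}
$$

**2) Construction.** Choose vectors $p_0=0,p_1,p_2,\dots\in\mathbb R^d$ such that:

- $\|p_n-p_{n-1}\|_\infty$ is at most one and tends to zero;
- every point of $\mathbb R^d$ is a limit point;
- in each coordinate, no value is repeated.

For example, traverse a dense polygonal path with ever smaller steps and perturb it slightly.

Start with $\psi^0=0:\mathbb R\to\mathbb R^d$, $K_0=\emptyset$ and $w_0=1$. At stage $n$, choose a power of two $w_n\le8^{-n}w_{n-1}$. The *stage-$n$ intervals* are the half-open dyadic intervals of length $w_n$ in $[-n,n)$ whose closures miss $K_{n-1}$. Let $T_n$ be their union. Since $K_{n-1}$ is compact and null, we can take $w_n$ so small that $[-n,n)\setminus T_n$ has length at most $2^{-n}$.

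On each stage-$n$ interval $I$, the function $\psi^{n-1}$ is affine with slope $p_m$. Here $m<n$ is the last stage with $I\subset T_m$, or zero if there is none. Put $a_I=p_n-p_m$ and

$$
\psi^n=\psi^{n-1}+\sum_Ia_Ig_I,\qquad K_n=K_{n-1}\cup\bigcup_IK_I .
$$

The new slope on $I\setminus K_I$ is $p_n$. Every coordinate of $a_I$ is nonzero, and $\|a_I\|_\infty\le n$. The limit $\psi=(\psi_1,\dots,\psi_d)$ satisfies

$$
\|\psi-\psi^n\|_\infty\le Cn\,w_{n+1}=o(w_n). \tag{9}
$$

Stage $n$ is supported in $[-n,n]$. So all four quantities in (a) are at most $C\sum_nn^2w_n^{1-\gamma}\le Cw_1^{1-\gamma}$, with $C$ depending only on $d$ and $\gamma$. A small $w_1$ proves (a).

**3) Regular points are cusps.** Call $x\in K_I$ *regular* if, for all large $j$, digits $j+1,\dots,j+\lceil\sqrt j\rceil$ of its address are not all equal.

Given a small $u\ne0$, choose the least $j$ such that cylinders of depth $j$ have length at most $|u|$. The depth-$j$ cylinder containing $x$ contains a cylinder of depth at most $j+\lceil\sqrt j\rceil$ on each side of $x$. So the $c_I$-mass between $x$ and $x+u$ is at least

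$$
2^{-j-\lceil\sqrt j\rceil}=|u|^{\gamma+o(1)}.
$$

Earlier stages are affine on $I$. Later intervals miss $x$, so by (8) their contribution to $\psi(x+u)-\psi(x)$ is at most

$$
\sum_nn\min\{w_n,4|u|\}=O\big(|u|\log^2(1/|u|)\big).
$$

The staircase term dominates, and $x$ is a cusp of every $\psi_i$.

**4) Classification of points.** Call $x$ *deep* if $x\in T_n$ for all large $n$.

Suppose instead that $x\notin T_n$ for all $n\ge m$, where $m>|x|$. Then $\operatorname{dist}(x,K_{n-1})\le w_n$ for all these $n$. The Cantor sets added at any stage $l\in[m,n-1]$ are at distance at least $w_l/4>w_n$ from $x$. Hence $\operatorname{dist}(x,K_{m-1})\le w_n\to0$, and $x\in K_{m-1}$.

So every point is deep, or lies in some $K_I$, or lies in $T_n\setminus T_{n-1}$ infinitely often.

**5) A volume estimate.** Write $\mathcal G(\theta)=G(\theta,\nabla W(\theta))$. It suffices to treat $\theta\in[-N,N)^d$ for each integer $N$. Let $\nu_n$ be Lebesgue measure plus $\sum_I|I|c_I$, summed over stages up to $n$. Then

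$$
\nu_n([-N,N])\le2N(n+1),\qquad \|\psi^n(x')-\psi^n(x)\|_\infty\le n\,\nu_n([x,x']).
$$

Let $E\subset[-N,N]$ be a union of $J$ intervals. Cut it into at most $\nu_n(E)/w_{n+1}+J$ intervals of $\nu_n$-measure at most $w_{n+1}$, and cut $[-N,N]$ in the same way. By (9), both $x$ and $\psi(x)$ vary by at most $Cnw_{n+1}$ on each piece. Since $G$ is Lipschitz on bounded sets,

$$
\operatorname{vol}\,\mathcal G\big(\{\theta\in[-N,N)^d:\theta_i\in E\}\big)\le Cn^{2d}\big(\nu_n(E)+Jw_{n+1}\big). \tag{10}
$$

**6) Exceptional points have a null image.** We apply (10) to two families of sets.

First let $E$ be the union of the stage-$n$ intervals in $[-N,N)$ outside $T_{n-1}$, with $n>N$. Its length is at most $2^{1-n}$, and it misses $K_{n-1}$. So $\nu_n(E)+Jw_{n+1}\le C2^{-n}$.

Next fix $K_I\subset[-N,N]$ and put $k=\lceil\sqrt n\rceil$. Let $E$ be the union of the $2^{n+1}$ cylinders of depth $n+k$ whose last $k$ digits agree. Its length and its $c_I$-mass are at most $2^{1-k}$. Each later interval is inside or outside each cylinder, so each later stage adds at most the length of $E$ to its measure. Thus $\nu_n(E)+Jw_{n+1}\le Cn2^{-\sqrt n}$.

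In both cases (10) is summable in $n$. By Borel–Cantelli and Step 4, for almost every $v$, every coordinate of every solution of $\mathcal G(\theta)=v$ is deep or regular.

**7) Deep coordinates have a null image.** Fix a nonempty set $D\subset\{1,\dots,d\}$ and a Cantor set $K_{I_i}$ for each $i\notin D$. There are countably many such choices. Consider the product of $[-N,N)$ for $i\in D$ and $K_{I_i}$ for $i\notin D$. Give it the finite product measure $\mathfrak p$ formed from Lebesgue measure and the $c_{I_i}$.

A *box of level $n$* is a product of dyadic intervals of length $w_n$ for $i\in D$, and of the parts of $K_{I_i}$ in cylinders of mass $w_n$ for $i\notin D$. Boxes form nested partitions, and each box of level $n$ has measure $w_n^d$.

Take $\theta$ in this product such that $\theta_i$ is deep for all $i\in D$ and $\partial_yG$ is invertible at $(\theta,\nabla W(\theta))$. Let $\theta'$ range over the level-$n$ box containing $\theta$. Put $\Delta_i=\theta_i'-\theta_i$ and $Y_i=\psi_i(\theta_i')-\psi_i(\theta_i)$. As $n\to\infty$, uniformly over the box:

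- For $i\in D$, we have $|\Delta_i|\le w_n$ and $Y_i=p_{n-1,i}\Delta_i+o(w_n)$. Indeed, the stage-$n$ tooth has amplitude $p_n-p_{n-1}\to0$, and (9) controls the later stages.
- For $i\notin D$, we have $|\Delta_i|\le w_n^{1/\gamma}=o(w_n)$ and $|Y_i|\le Cw_n$, because later teeth vanish on $K_{I_i}$.

Differentiability of $G$ gives

$$
\mathcal G(\theta')-\mathcal G(\theta)=\sum_{i\in D}\big(\partial_{\theta_i}G+p_{n-1,i}\,\partial_{y_i}G\big)\Delta_i+\sum_{i\notin D}(\partial_{y_i}G)\,Y_i+o(w_n).
$$

The determinant of the $d$ vectors on the right is a polynomial in $(p_{n-1,i})_{i\in D}$ that is affine in each variable. Its top coefficient is $\det\partial_yG\ne0$, so it has a real zero.

Along a subsequence, the slopes converge to this zero. The image of the box then has diameter $O(w_n)$ and lies within $o(w_n)$ of a hyperplane. Its volume is therefore $o(w_n^d)$.

Consequently, for every $\delta>0$, each such $\theta$ lies in a box $Q$ with $\operatorname{vol}\mathcal G(Q)\le\delta\,\mathfrak p(Q)$. The maximal boxes with this property are disjoint. So the image of all these $\theta$ has outer measure at most $C\delta$, and it is null. Together with Steps 3 and 6, this proves (b). ∎

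### A.6 Proof of Theorem 7.1: Attainment

**1) Structure of the update.** Put

$$
\Theta(\theta)=(\theta,W(\theta)),\qquad b(z)=r\,\Phi(s),\qquad A(z)=\Phi(s)\big(\Phi(s)-\lambda\Phi(s')\big)^\top.
$$

Then $F(\theta,z)=D\Theta(\theta)^\top\big(b(z)-A(z)\Theta(\theta)\big)$. Hence $F(\theta,z_u)-\bar F(\theta)$ is linear in the bounded finite-dimensional vector

$$
N_u=\big(b(z_u)-\bar b,\ A(z_u)-\bar A\big),
$$

with coefficients bounded on bounded sets of $\theta$. We apply Lemma 4.3 to $N_u$.

**2) All stationary solutions are cusps.** Write $\bar b=(v,v_0)$ and $\bar A\Theta(\theta)=(U(\theta),U_0(\theta))$ in $\mathbb R^d\times\mathbb R$. Put $R=v_0-U_0$. Then

$$
\bar F(\theta)=v-G(\theta,\nabla W(\theta)),\qquad G(\theta,y)=U(\theta)-R(\theta)\,y .
$$

The map $G$ is $C^1$, and $\partial_yG$ is invertible when $R\ne0$.

A stationary solution with $R=0$ forces $\bar b=\bar A\Theta(\theta)$. Such $\bar b$ form a $C^1$ image of $\mathbb R^d$ in $\mathbb R^{d+1}$, which is null.

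Next consider the set of $\bar b$ that admit a solution with $R\ne0$ and a coordinate that is not a cusp. It is a continuous image of a Borel set, hence Lebesgue measurable. By Lemma 6.2 its section at each $v_0$ is null, so it is null by Fubini's theorem.

The map $\omega\mapsto\bar b$ is an affine bijection. Thus, for almost every reward, every solution $\theta^*$ has $R(\theta^*)\ne0$ and a cusp in each coordinate. Near such a solution,

$$
\bar F_i(\theta^*+e)=R(\theta^*)\big[\psi_i(\theta_i^*+e_i)-\psi_i(\theta_i^*)\big]+O(\|e\|).
$$

So there are signs $\varsigma_i$ such that, for every $\gamma'\in(\gamma,1)$ and all small $x=\|e\|_\infty$,

$$
\varsigma_i\operatorname{sgn}(e_i)\,\bar F_i(\theta^*+e)\ge x^{\gamma'}\quad\text{whenever }|e_i|\ge x/2. \tag{11}
$$

Call coordinate $i$ *repelling* if $\varsigma_i=1$ and *attracting* otherwise. By (11), stationary solutions are isolated.

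**3) Boundedness.** Let $A_0(z)=\phi(s)(\phi(s)-\lambda\phi(s'))^\top$. Lemma 6.2(a) and the Cauchy–Schwarz inequality give

$$
\langle\theta,F(\theta,z)\rangle=-\theta^\top A_0(z)\theta+O(1+\|\theta\|),\qquad \theta^\top\bar A_0\theta\ge(1-\lambda)\,\mathbb E_\mu(\phi^\top\theta)^2\ge c\|\theta\|^2 .
$$

The stationary set is therefore compact, and hence finite.

Use (3) with $H_t=t^{1/(1+\beta)}$ and $\kappa<\eta-1/2$. After summation by parts, it shows that the sums of $\alpha_uN_u$ over subintervals of $[t,2t]$ tend to zero uniformly, almost surely.

Fix a small $h>0$. For large $t$, consider a block $[t,t')\subset[t,2t]$ whose step sizes sum to $h'\in[h,2h]$. By (2), the iterate moves by at most $Ch(1+\|\theta_t\|)$ within the block. Summing the expansions of $\|\theta_{u+1}\|^2$ gives

$$
\|\theta_{t'}\|^2\le\|\theta_t\|^2-2ch'\|\theta_t\|^2+\big(Ch^2+o(1)\big)(1+\|\theta_t\|^2)+Ch(1+\|\theta_t\|).
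$$

For small $h$ and large $t$, this is at most $(1-ch)\|\theta_t\|^2+C$. So the iterates are bounded.

**4) Convergence.** On the same blocks, boundedness and (2) now give

$$
\theta_{t'}-\theta_t=h'\bar F(\theta_t)+O(h^{1+\gamma})+o(1).
$$

Since $h$ is arbitrarily small, the limit of a convergent path is a stationary solution.

On a reversible chain, $\bar A$ is symmetric and $\bar F=-\nabla J$ with $J=\frac12\Theta^\top\bar A\Theta-\bar b^\top\Theta$. For $d=1$, let $J$ be an antiderivative of $-\bar F$. In both cases,

$$
J(\theta_{t'})-J(\theta_t)=-h'\|\bar F(\theta_t)\|^2+O(h^{1+\gamma})+o(1). \tag{12}
$$

Suppose $J(\theta_t)$ does not converge. Choose a closed interval of positive length strictly between its lower and upper limits that contains no critical value. For small $h$ and large $t$, (12) shows that every block starting with $J$ in this interval decreases $J$. Within any block, $J$ varies by less than half the interval's length. So $J(\theta_t)$ cannot cross the interval upward, a contradiction.

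Thus $J(\theta_t)$ converges, and (12) gives $\bar F(\theta_t)\to0$. The increments tend to zero and the stationary set is finite, so $\theta_t$ converges. This proves (a).

**5) Reduction of the rates to one claim.** We may assume $\rho'>0$. For (b) take $H_T=0$, and for (c) take $H_T=T^{1/(1+\beta)}$. Choose $\tau,\kappa>0$ so small that $\gamma'=\gamma+\gamma\tau/2<1$ and

$$
\rho'(1+\gamma'+6\tau)+2\kappa<\eta. \tag{13}
$$

For (c), require also

$$
\rho'(1+3\tau)+\kappa<\eta-\frac1{1+\beta}. \tag{14}
$$

Fix a path converging to a stationary solution $\theta^*$, and write $e_u=\theta_u-\theta^*$.

*Claim: for all large $T$, if (3) holds then $\|e_T\|_\infty<T^{-\rho'}$.*

By Lemma 4.3, the claim implies (b) and (c). The constant in passing to the Euclidean norm is absorbed by slightly increasing $\rho'$.

Suppose that (3) holds and $\|e_T\|_\infty\ge T^{-\rho'}$. If a repelling coordinate attains the maximum, we move forward in time and call the repelling coordinates *growing*. Otherwise we move backward and call the attracting coordinates *growing*.

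We construct distinct times $t_0=T,t_1,t_2,\dots$ in $[T/2,2T]$, in the chosen direction. Write $x_j=\|e_{t_j}\|_\infty$, and let $h_j$ be the sum of the step sizes between $t_j$ and $t_{j+1}$. We show by induction that $x_j$ is attained by a growing coordinate and that

$$
x_j+\tfrac12h_jx_j^{\gamma'}\le x_{j+1}\le2x_j. \tag{15}
$$

This is impossible for all $j$, since the window contains finitely many times. Note that $\|e_u\|\to0$ uniformly on the window as $T\to\infty$.

**6) The next block.** Suppose $t_0,\dots,t_j$ have been constructed, and put $x=x_j\ge T^{-\rho'}$. By (15),

$$
\sum_{l<j}h_l\le4\int_0^xy^{-\gamma'}dy\le Cx^{1-\gamma'}=o(1).
$$

The step sizes in each of $[T/2,T]$ and $[T,2T]$ sum to at least $C_\alpha/3$. By (13), each single step in the window is smaller than $x^{1-\gamma+2\tau}$. We can therefore choose $t_{j+1}$ in the window with

$$
x^{1-\gamma+2\tau}\le h_j\le2x^{1-\gamma+2\tau}.
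$$

This block lies within $Cx^{1-\gamma'}/\alpha_T\le T$ steps of $T$. By (3), summation by parts, (13) and (14), every sum of consecutive $\alpha_uN_u$ in the block has norm at most

$$
CT^\kappa\Big(\sqrt{\alpha_Tx^{1-\gamma'}}+\alpha_TH_T\Big)\le x^{1+3\tau}.
$$

**7) The error grows.** Let $D$ be the largest distance from $\theta_{t_j}$ within the block. Freeze the parameter at $\theta_{t_j}$ in each update and use (2). This gives

$$
D\le Ch_jx^\gamma+Cx^{1+3\tau}+Ch_jD^\gamma .
$$

Hence $D/x\le Cx^{2\tau}\big(1+(D/x)^\gamma\big)$, and so $D\le Cx^{1+2\tau}=o(x)$. The same decomposition now gives

$$
e_{t_{j+1}}-e_{t_j}=\pm h_j\big[\bar F(\theta_{t_j})+O(x^{\gamma+\gamma\tau})\big],
$$

where the sign is the direction of time. The error term is $o(x^{\gamma'})$.

By (11), the growing coordinate that attains $x$ increases in absolute value by at least $\frac12h_jx^{\gamma'}$. Every non-growing coordinate of size at least $x/2$ decreases in absolute value. Every coordinate smaller than $x/2$ stays below $x$. So (15) holds and $x_{j+1}$ is attained by a growing coordinate.

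The induction continues indefinitely, which is the required contradiction. ∎
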